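# Local SGD with Multiplicative Noise: Exact Limits and Optimal Synchronization

Claude

*Autonomous unpublished manuscript*

## Abstract

Haddadpour, Kamani, Mahdavi and Cadambe analyze local SGD when the variance of a stochastic gradient is at most $C\|\nabla F\|^2+\sigma^2$, and ask how long the machines can go without communicating. We prove a lower bound for this noise model. It holds for every algorithm and every communication pattern, on the translates of any smooth Polyak-Łojasiewicz objective with a unique minimizer in dimension $d\ge3$. On isotropic quadratics it is exact as $d\to\infty$, constants included, and local SGD with a server step size attains it. When $\sigma=0$, the optimal error is the initial error divided by the chain polynomial of the communication pattern, evaluated at $1/C$.

For $p$ machines we obtain a closed-form trade-off between rounds and iterations, which adaptive synchronization cannot beat. The optimal periods are a constant plus a geometric sequence. A linear speedup of the multiplicative term permits periods of order $C/p$ and no longer, while plain averaging permits only order $1+C/p^2$. The proof combines Fisher information with Hardy's inequality, and the bound is false in dimensions one and two.

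## 1 Introduction

Suppose that $p$ machines jointly solve
$$\min_{x\in\mathbb R^d}F(x).$$
Each machine evaluates $T$ stochastic gradients in sequence, and the machines exchange information in $R$ rounds. In local SGD [2], each machine takes $\tau=T/R$ steps on its own copy of the model, after which the copies are averaged. One wants the longest period $\tau$ that keeps a $p$-fold speedup over a single machine.

Haddadpour et al. [1] study this method, which they call LUPA-SGD, under the Polyak-Łojasiewicz (PL) condition. In place of bounded gradients they assume
$$\mathbb E\|\tilde g(x)-\nabla F(x)\|^2\le C\|\nabla F(x)\|^2+\sigma^2. \tag{1}$$
They state a bound of $O((pT)^{1/3})$ rounds for a linear speedup, and propose lengthening the period with the cube root of the inverse error. They leave open the largest admissible period, lower bounds, and the status of geometrically growing periods.

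The two terms in (1) behave differently. If $C=0$, the number of rounds is irrelevant on a quadratic objective [3]. If $C>0$, a machine closer to the optimum receives more accurate gradients, so a machine cut off from the progress of the others wastes samples. This leads to our question: *what is the exact cost of limited communication under (1), when any algorithm is allowed?*

We answer it for isotropic quadratics of curvature $\mu$ in high dimension. Reducing the error from $\Delta$ to $\epsilon$ in $R$ rounds takes
$$T=\frac{\sigma^2}{2\mu p}\Big(\frac1\epsilon-\frac1\Delta\Big)+CR\,\ln\Big(1+\frac{(\Delta/\epsilon)^{1/R}-1}{p}\Big) \tag{2}$$
iterations, up to rounding the periods and replacing $C$ by $C+\frac12$. These quadratics satisfy the assumptions of [1], so (2) limits every improvement of that paper. Table 1 compares this result with earlier lower bounds.

**Table 1.** Lower bounds for arbitrary algorithms with intermittent communication.

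| Work | Noise | Setting | Gap to upper bound |
|---|---|---|---|
| [5] | additive | convex, high dimension | $O(\log^2p)$ |
| [6] | weak growth | convex quadratics, $d\ge2048pT^2$ | $O(\log^2p)$ |
| [7] | strong growth | affine variational inequalities | constant factor |
| **This paper** | **both terms of (1)** | **isotropic quadratics, $d\ge3$** | **factor $1-O(d^{-1/2})$ in the parameters** |

Our contributions are the following.

- We determine the optimal error for every communication pattern (Theorem 1). The lower bound extends to every smooth PL objective with a unique minimizer. It is locally exact when the objective is $C^2$ (Proposition 1).
- We prove (2), even for adaptively chosen periods, and give a schedule that attains it (Theorem 2).
- We find the longest period compatible with a linear speedup of the multiplicative term. It is $\Theta(C/p)$ for the best algorithm (Corollary 2) and $\Theta(1+C/p^2)$ for LUPA-SGD (Proposition 3).

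We do not determine the worst-case dependence on the condition number over the PL class.

## 2 Other Related Work

**Periodic averaging.** Spiridonoff et al. [8] show that $O(\kappa p)$ rounds suffice under (1) for strongly convex objectives with condition number $\kappa$. Their step sizes are at most of order $1/C$ for every $p$, so only the additive term is sped up. Glasgow et al. [9] give sharp bounds for local SGD under additive noise. Yu and Jin [10] use growing batches to reach $O(\log T)$ rounds under the PL condition. Zhang et al. [11] observe that frequent averaging helps when the variance grows away from the optimum. Proposition 3 starts from a second-moment calculation like theirs.

**Lower bounds for arbitrary algorithms.** We use the graph oracle model of Woodworth et al. [4], whose bounds depend on the depth and size of the graph. Woodworth et al. [5] treat intermittent communication under additive noise. The closest works are those of Novoselov et al. [6, 7], who treat noise that vanishes at the solution. They mask oracle replies at random and bound progress by the longest chain of informative calls. The rates in [6] are sublinear and concern general convex problems, with PL-type conditions left open. We borrow the masking device, but our hard instances need neither hidden coordinates nor ill-conditioning.

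**Estimation and feedback.** Additivity of Bayesian Fisher information is familiar from the van Trees inequality [13]. Raginsky and Rakhlin [14] view optimization as communication with feedback, and relate the information in a query to its accuracy. Our upper bound uses classical inverse-variance weighting. On one machine with $\sigma=0$, it is the analogue of the Schalkwijk–Kailath scheme [15]. Server step sizes are also standard [12]. The main new ingredient is the matching converse.

## 3 Local SGD with Extrapolated Averaging

**Communication patterns.** A *pattern* is a finite partially ordered set $(P,\prec)$ with one element for each gradient evaluation. The query $x_v$ may be any measurable function of a shared random seed and of the replies $\tilde g_u$ with $u\prec v$. The output $\hat x$ may use all replies. Computation and message sizes are unrestricted. The oracle returns only a stochastic gradient, using fresh randomness at each call.

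For $p$ machines with periods $\tau_1,\dots,\tau_R$, round $i$ consists of $p$ disjoint chains of length $\tau_i$, and it precedes all later rounds.

**Assumptions.** We use the assumptions of [1], with the mini-batch size absorbed into $\sigma^2$.

**Assumption 1 (Unbiased estimation).** $\mathbb E[\tilde g(x)]=\nabla F(x)$ for all $x$.

**Assumption 2 (Variance).** Inequality (1) holds for all $x$, with $C>0$ and $\sigma\ge0$.

**Assumption 3 (Smoothness and PL).** $\nabla F$ is $L$-Lipschitz, and $\|\nabla F(x)\|^2\ge2\mu(F(x)-F^*)$ for all $x$.

The *error* of $x$ is $F(x)-F^*$, and the initial point $x^{(0)}$ has error at most $\Delta$. An *isotropic quadratic* is $F(x)=\frac\mu2\|x-\theta\|^2$ with $\theta$ unknown. For a target error $\epsilon<\Delta$, write
$$\kappa=\frac L\mu,\qquad \nu=\frac{\sigma^2}{2\mu},\qquad \Lambda=\ln\frac\Delta\epsilon,\qquad \gamma_d=\big(1-\sqrt{2/d}\big)^3 .$$

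**The algorithm.** Assign a *precision* $J_v$ to each query by
$$J_v=\frac1\Delta+\sum_{u\prec v}w(J_u),\qquad w(J)=\frac{J}{C+\nu J}, \tag{3}$$
and query at
$$x_v=\frac1{J_v}\Big[\frac{x^{(0)}}\Delta+\sum_{u\prec v}w(J_u)\Big(x_u-\frac{\tilde g_u}\mu\Big)\Big]. \tag{4}$$
Treat the output as an extra element above all of $P$. Its inverse precision is
$$\mathcal E_P(\Delta,C,\nu)=\Big(\frac1\Delta+\sum_{u\in P}w(J_u)\Big)^{-1}.$$
When communication takes place in rounds, computing (4) recursively gives the following method.

**Algorithm 1 (Local updates with extrapolated averaging).** Set $x=x^{(0)}$ and $J=1/\Delta$. For $i=1,\dots,R$:

1. Set $K=J$, and set $x_j=x$ on every machine $j$.
2. Repeat $\tau_i$ times: update $x_j\leftarrow x_j-\dfrac{\tilde g(x_j)}{\mu(1+C+\nu K)}$ on every machine, then set $K\leftarrow K+w(K)$.
3. Set $J\leftarrow J+p(K-J)$, then $x\leftarrow x+\dfrac{pK}{J}\Big(\dfrac1p\sum_jx_j-x\Big)$.

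The server step $pK/J$ lies in $[1,p]$. LUPA-SGD uses server step $1$.

## 4 Convergence Analysis

Our first result shows that no algorithm improves on the recursion (3). The main proofs are in the appendix.

**Theorem 1.** *Let $P$ be any pattern.*

*(a) On isotropic quadratics, under Assumptions 1–2, the method (4) has expected error at most $\mathcal E_P(\Delta,C,\nu)$.*

*(b) Let $d\ge3$, let $F_0$ satisfy Assumption 3 with a unique minimizer, and put $\gamma=\gamma_d/\kappa^2$. For every algorithm with pattern $P$, even one that knows $F_0$, there are a translate $F=F_0(\cdot-\theta)$ with initial error at most $\Delta$ and an oracle satisfying Assumptions 1–2 such that*
$$\mathbb E\Big[\frac1{F(\hat x)-F^*}\Big]\le\frac1{\mathcal E_P(\gamma\Delta,\gamma C,\gamma\nu)}. \tag{5}$$
*In particular, the expected error is at least $\mathcal E_P(\gamma\Delta,\gamma C,\gamma\nu)$.*

By Markov's inequality, (5) also shows that the error is below $\delta$ times this bound with probability at most $\delta$. So the lower bound is not caused by rare bad runs.

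**Corollary 1.** *As $d\to\infty$, the minimax expected error on isotropic quadratics tends to $\mathcal E_P(\Delta,C,\nu)$. If $\sigma=0$, this limit is*
$$\frac{\Delta}{\sum_{k\ge0}c_k(P)\,C^{-k}},$$
*where $c_k(P)$ is the number of $k$-element chains in $P$ and $c_0=1$. For periods $\tau_1,\dots,\tau_R$, it equals*
$$\Delta\prod_{i=1}^R\Big[1+p\big((1+1/C)^{\tau_i}-1\big)\Big]^{-1}. \tag{6}$$

The first claim follows from $\kappa=1$ and $\gamma_d\to1$. For the second, classify the chains below $v$ by their top element, which gives (3) with $\nu=0$. For (6), note that a chain meets each round in a possibly empty subset of one machine's queries.

Other patterns are as easy to evaluate. Suppose that $N$ queries are issued in sequence and each reply becomes usable $D$ steps later. The chain sum satisfies $Z_N=Z_{N-1}+Z_{N-D}/C$. The optimal error therefore decays as $\lambda^{-N}$, where $\lambda>1$ solves $\lambda^{D-1}(\lambda-1)=1/C$.

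Near the minimizer, the factor $\kappa^2$ in Theorem 1(b) disappears when error is measured on the scale of the gradient.

**Proposition 1.** *Let $F_0$ be as in Theorem 1(b), and suppose that it is $C^2$ near its minimizer $0$, with Hessian $H$ there. Measure initial and final errors by $\|H(x-\theta)\|^2/(2\mu)$. Let $\Delta\to0$ with $P$, $C$ and $\nu/\Delta$ fixed. Then the minimax expected error over translates of $F_0$ and oracles satisfying Assumptions 1–2 lies between*
$$(1-o(1))\,\mathcal E_P(\gamma_d\Delta,\gamma_dC,\gamma_d\nu)\quad\text{and}\quad(1+o(1))\,\mathcal E_P(\Delta,C,\nu).$$

The condition $d\ge3$ is necessary. In lower dimensions, machines gain by spreading their queries out.

**Proposition 2.** *Let $d\le2$ and $\sigma=0$, and fix $C$. On isotropic quadratics, $N$ simultaneous queries can achieve expected error $O(\Delta/(N\log N))$. Hence Theorem 1(b) fails for every constant $\gamma>0$.*

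### 4.1 Comparison with existing algorithms

With $\sigma=0$ and $C\ge1$, one machine needs order $C\Lambda$ iterations. A linear speedup therefore means $T=O(C\Lambda/p)$. For $p\le C$, Algorithm 1 achieves this with period $\lceil C/p\rceil$, since by (6) each round halves the error bound. Plain averaging needs much shorter periods, whatever its step sizes.

**Proposition 3.** *Consider an isotropic quadratic with initial error $\Delta$, and let (1) hold with equality and $\sigma=0$. Let $A\ge1$ and $p\ge4A$. If LUPA-SGD, with any deterministic step sizes and periods, reaches expected error $\epsilon$ in $T\le AC\Lambda/p$ iterations, then*
$$T/R\le4A+4A^2\log_2(8A)\,C/p^2 .$$
*Conversely, if $p\le C$, it reaches $\epsilon$ in $\lceil4C\Lambda/p\rceil$ iterations with step size $p/(4\mu C)$ and any periods at most $1+C/p^2$.*

Thus, for $C\ge p^2$, the server step saves a factor of order $p$ in rounds. Under purely additive noise there is no such gap on quadratics [3].

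The reason that Theorem 1 is exact is the following. When $\sigma=0$, the Fisher information in a reply at $x_v$ scales as $\|x_v-\theta\|^{-2}$. To control it we need an upper bound on $\mathbb E\|x_v-\theta\|^{-2}$, which a lower bound on mean squared error does not supply. Hardy's inequality supplies it, in terms of the information that was available when $x_v$ was chosen. The information therefore obeys the same recursion (3) as the precision of the algorithm.

## 5 Adaptive Synchronization

We now let the algorithm choose its periods. An *adaptive* algorithm picks $\tau_i\ge0$ at the start of round $i$, as any function of its seed and all earlier replies. It uses $T=\sum_{i\le R}\tau_i$ iterations. Define
$$\psi(y)=\ln\Big(1+\frac{e^y-1}p\Big),\qquad \mathcal T_R(\Delta,C,\nu)=\frac\nu p\Big(\frac1\epsilon-\frac1\Delta\Big)+CR\,\psi\Big(\frac1R\ln\frac\Delta\epsilon\Big).$$

**Theorem 2.** *(a) Let $\rho=e^{\Lambda/R}$. On isotropic quadratics, under Assumptions 1–2, Algorithm 1 with*
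$$\tau_i=\Big\lceil\big(C+\tfrac12\big)\psi(\ln\rho)+\frac{\nu(\rho-1)}{p\Delta}\,\rho^{i-1}\Big\rceil \tag{7}$$
*reaches expected error $\epsilon$ with $T\le\mathcal T_R(\Delta,C+\frac12,\nu)+R$.*

*(b) Let $d$, $F_0$ and $\gamma$ be as in Theorem 1(b), and let $\epsilon<\gamma\Delta$. Suppose that an adaptive $R$-round algorithm reaches expected error $\epsilon$ on all translates with initial error at most $\Delta$ and all oracles satisfying Assumptions 1–2. Then on one of these instances,*
$$\mathbb E[T]\ge\mathcal T_R(\gamma\Delta,\gamma C,\gamma\nu).$$

The schedule (7) synchronizes each time the error bound has fallen by a fixed factor. Its periods are nearly constant while multiplicative noise dominates, and grow geometrically afterwards. This supports the advice of [1] to communicate more often early on. For the optimal method, however, the period is affine in the inverse error, rather than proportional to its cube root.

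Since $\psi(y)\ge y-\ln p$, the multiplicative term of $\mathcal T_R$ is at least $C(\Lambda-R\ln p)$. Each round thus saves at most $C\ln p$ of the $C\Lambda$ iterations that one machine spends on this term. A linear speedup requires order $\Lambda$ rounds.

**Corollary 2.** *Let $d\ge3$, $A\ge1$, $M=4A/\gamma_d$, $p\ge M^2$ and $\epsilon\le\gamma_d^2\Delta$. Any adaptive algorithm that guarantees expected error $\epsilon$ on isotropic quadratics with $T\le AC\Lambda/p$ needs*
$$R\ge\frac{\Lambda}{4\ln M}.$$
*Its average period is therefore at most $4A(\ln M)\,C/p$.*

**Remark 1.** For bounded $\kappa$, Corollary 2 is tight on the whole class of [1], by growing batches as in [10]. Suppose that the expected error is at most $\zeta$. Average $n\ge C+\nu/\zeta$ gradients at the current point and take a step of size $1/(2L)$. Assumptions 1–3 bound the new expected error by
$$\Big(1-\frac1{2\kappa}\Big)\zeta+\frac{\nu}{4\kappa n}\le\Big(1-\frac1{4\kappa}\Big)\zeta .$$
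Iterating gives $R\le\lceil4\kappa\Lambda\rceil$ and $T\le R+(CR+4\kappa\nu/\epsilon)/p$. If $p\le C$ and $\nu/\epsilon\le C\Lambda$, this is $T=O(\kappa C\Lambda/p)$.

So, for large $p$, a linear speedup takes $\Theta(\Lambda)$ rounds when the multiplicative term dominates. At accuracy $\epsilon\asymp\Delta/(pT)$ this is $\Theta(\log(pT))$. The logarithmic number of rounds asked about in [1] therefore cannot be improved uniformly in $C$. For fixed $C$ and $\sigma>0$, the additive term eventually dominates as $T\to\infty$, and our bound then places no restriction on $R$.

## 6 Conclusion and Future Work

Under (1), the cost of limited communication on isotropic quadratics is described by a single recursion, which is attained by local SGD with a server step. After rescaling its parameters, the recursion gives a lower bound for every smooth PL objective with a unique minimizer in dimension at least three.

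Three questions remain. The first is the exact global rate when the Hessian is unknown and ill-conditioned. The second is the exact rate in dimensions one and two. The third is the effect of stronger models, which allow loss values, reuse of samples, or synchronization triggered during a round.

---

# Appendix

**Notation.** Multiplying $F$ and the oracle by $2/\mu$ rescales the errors, $\Delta$, $\nu$ and $\mathcal E_P$ by the same factor. We may therefore take $\mu=2$, $L=2\kappa$ and $\sigma^2=4\nu$. We also take $F_0$ to have minimizer $0$ and minimum $0$. Then
$$\|y\|^2\le F_0(y)\le\kappa\|y\|^2,\qquad\|\nabla F_0(y)\|\ge2\|y\|. \tag{8}$$
The first inequality is the standard quadratic growth bound [16]. Along gradient flow, PL gives $-\frac{d}{dt}\sqrt{F_0}\ge\|\nabla F_0\|$, so the path from $y$ to $0$ has length at most $\sqrt{F_0(y)}$. The other two follow from smoothness and PL.

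Put $s=\sqrt{2/d}$, so that $d-2=d(1-s^2)$. Matrix norms are operator norms unless marked otherwise. A probability density $\pi$ on $\mathbb R^d$ is *regular* if $\sqrt\pi$ is Lipschitz with compact support. For $d\ge3$, its normalized Fisher information is
$$\mathcal I(\pi)=\frac4{(d-2)^2}\int\|\nabla\sqrt\pi\|^2=\frac{\mathbb E_\pi\|\nabla\ln\pi\|^2}{(d-2)^2}.$$

## A Proof of Theorem 1

**Part (a).** Here $F(x)=\|x-\theta\|^2$. Let
$$\xi_u=x_u-\tilde g_u/2-\theta=\big(\nabla F(x_u)-\tilde g_u\big)/2.$$
Along any linear extension of $P$ these are martingale differences, so they have mean zero and are orthogonal.

Suppose inductively that $\mathbb E\|x_u-\theta\|^2\le1/J_u$ for all $u\prec v$. Assumption 2 gives $\mathbb E\|\xi_u\|^2\le C/J_u+\nu=1/w(J_u)$. By (4),
$$\mathbb E\|x_v-\theta\|^2\le\frac1{J_v^2}\Big(\frac1\Delta+\sum_{u\prec v}w(J_u)\Big)=\frac1{J_v}.$$
The same calculation applies to the output.

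**Part (b).** We use three lemmas, all for $d\ge3$. The first converts information into distance.

**Lemma 1.** *For every regular $\pi$ and every $x$, we have $\mathbb E_{\theta\sim\pi}\|x-\theta\|^{-2}\le\mathcal I(\pi)$. Every ball of radius $r$ supports a regular density with $\mathcal I\le1/(\gamma_dr^2)$.*

The second constructs the oracle.

**Lemma 2.** *There are laws $Q_g$, $g\in\mathbb R^d$, with mean $g$ and variance $C\|g\|^2+\sigma^2$, that have the following properties.*

1. *For $g\ne0$ they have densities $\ell(z\mid g)$ with respect to one fixed measure. For each $z$, the map $g\mapsto\sqrt{\ell(z\mid g)}$ extends smoothly to $\mathbb R^d$.*
2. *If $g(\theta)$ is nonzero and differentiable at $\theta$, with Jacobian $D$, then the score $\nabla_\theta\ln\ell(z\mid g(\theta))$ has mean zero, and*
$$\frac{\mathbb E\|\nabla_\theta\ln\ell\|^2}{(d-2)^2}\le\frac{\|D\|^2}{\gamma_d\,(C\|g\|^2+\sigma^2)}.$$

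The third propagates information through the pattern. Call $S\subseteq P$ a *down-set* if $u\prec v\in S$ implies $u\in S$.

**Lemma 3.** *Let $\theta$ have a regular prior $\pi$, and let the reply at $x$ have law $Q_{m(x-\theta)}$, where $m$ is Lipschitz and vanishes only at $0$. Let $\omega$ be positive, concave and nondecreasing on $(0,\infty)$, with*
$$\frac{\|Dm(y)\|^2}{\gamma_d\,(C\|m(y)\|^2+\sigma^2)}\le\omega(\|y\|^{-2})\quad\text{for almost every }y. \tag{9}$$
*Fix $K_0\ge\mathcal I(\pi)$ and define $K_v=K_0+\sum_{u\prec v}\omega(K_u)$. For any deterministic algorithm and any down-set $S$, the posterior $\pi_S$ given the replies in $S$ is almost surely regular, and*
$$\mathbb E\,\mathcal I(\pi_S)\le K_0+\sum_{v\in S}\omega(K_v).$$

Take $m=\nabla F_0$. The oracle satisfies Assumptions 1–2 by Lemma 2. By (8), the left side of (9) is at most $1/(\gamma C\|y\|^2+\gamma\nu)$. So (9) holds with $\omega=w/\gamma$, which is the function in (3) for the parameters $(\gamma C,\gamma\nu)$.

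Draw $\theta$ from the density of Lemma 1 on the ball of radius $\sqrt{\Delta/\kappa}$ around $x^{(0)}$. The initial error is at most $\Delta$ by (8), and we may take $K_0=1/(\gamma\Delta)$.

Fix the algorithm's seed. Using (8), then Lemma 1 for the final posterior, and then Lemma 3, we get
$$\mathbb E\frac1{F_0(\hat x-\theta)}\le\mathbb E\|\hat x-\theta\|^{-2}\le\mathbb E\,\mathcal I(\pi_P)\le\frac1{\mathcal E_P(\gamma\Delta,\gamma C,\gamma\nu)}.$$
After averaging over the seed, some value of $\theta$ satisfies (5). Jensen's inequality gives the bound on the expected error. ∎

## B Proof of lemmas

### B.1 Proof of Lemma 1

Hardy's inequality [17] states that for $d\ge3$ and $f\in H^1(\mathbb R^d)$,
$$\int\frac{f(\theta)^2}{\|\theta-x\|^2}\,d\theta\le\frac4{(d-2)^2}\int\|\nabla f\|^2.$$
Taking $f=\sqrt\pi$ proves the first claim.

For the second, scale to the unit ball and take $\pi\propto(1-\|\theta\|^2)_+^k$ with $k=1+1/s>2$. This density is regular, and $U=\|\theta\|^2$ has law $\mathrm{Beta}(d/2,k+1)$. Hence
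$$\mathbb E\|\nabla\ln\pi\|^2=4k^2\,\mathbb E\frac U{(1-U)^2}=\frac{k\,d(d+2k)}{k-1}=d^2(1+s)(1+s+s^2).$$
Divide by $d^2(1-s^2)^2$ and use $1+s+s^2\le1/(1-s)$. ∎

### B.2 Proof of Lemma 2

Set
$$c=\min\{C,1/s\},\qquad q=\frac{1+c}{1+C},\qquad V=c\|g\|^2+q\sigma^2.$$
Let $Q_g$ be the law of $\frac bq\big(g+\sqrt{V/d}\,Z\big)$, where $b\sim\mathrm{Bernoulli}(q)$ and $Z\sim N(0,I_d)$ are independent. Its mean is $g$. Its second moment is $(\|g\|^2+V)/q=(1+C)\|g\|^2+\sigma^2$, which gives the stated variance.

As reference measure, take Lebesgue measure plus a unit atom at $0$. Then $\ell(0\mid g)=1-q$. For $z\ne0$, the density is a constant multiple of
$$V^{-d/2}\exp\big(-d\|qz-g\|^2/(2V)\big).$$
Its square root is smooth in $g$. If $\sigma=0$, it extends to $g=0$ with all derivatives zero, because $z\neq0$.

The score is
$$b\Big(\sqrt{d/V}\,D^\top Z+\frac{\|Z\|^2-d}{2V}\,\nabla_\theta V\Big).$$
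The two terms have mean zero and are uncorrelated. We have $\|D\|_F^2\le d\|D\|^2$ and $\|\nabla_\theta V\|^2=\|2cD^\top g\|^2\le4cV\|D\|^2$. The second moment of the score is therefore
$$q\Big(\frac dV\|D\|_F^2+\frac{d\,\|\nabla_\theta V\|^2}{2V^2}\Big)\le\frac qV(d^2+2dc)\|D\|^2\le\frac qV\,d^2(1+s)\|D\|^2.$$
For either value of $c$,
$$\frac Vq=\frac{c(1+C)}{1+c}\|g\|^2+\sigma^2\ge\frac{C\|g\|^2+\sigma^2}{1+s}.$$
Finally, $d^2(1+s)^2/(d-2)^2=(1-s)^{-2}\le1/\gamma_d$. ∎

### B.3 Proof of Lemma 3

We use induction on $|S|$. The claim is clear for the empty set. Otherwise, choose a maximal element $v$ of $S$. Put $S'=S\setminus\{v\}$ and $S_v=\{u:u\prec v\}$. Both are smaller down-sets, and $S_v\subseteq S'$.

**Step 1: Information adds.** The replies in $S'$ determine $x_v$, and they do not involve the oracle's randomness at $v$. Bayes' rule gives
$$\pi_S(\theta)\propto\pi_{S'}(\theta)\,\ell\big(\tilde g_v\mid m(x_v-\theta)\big).$$
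The square root of the last factor is locally Lipschitz in $\theta$, so $\pi_S$ is regular.

Given the replies in $S'$, the parameter $\theta$ has a density. Hence, almost surely, $m$ is nonzero and differentiable at $x_v-\theta$, and (9) holds there.

Now $\nabla\ln\pi_S(\theta)$ is the sum of $\nabla\ln\pi_{S'}(\theta)$ and the score of the new reply. Conditionally on $\theta$ and the replies in $S'$, the first term is fixed and the second has mean zero. Lemma 2 and (9) give
$$\mathbb E\,\mathcal I(\pi_S)\le\mathbb E\,\mathcal I(\pi_{S'})+\mathbb E\,\omega(\|x_v-\theta\|^{-2}).$$

**Step 2: The query uses only its predecessors.** The replies in $S_v$ already determine $x_v$. Apply Lemma 1 to $\pi_{S_v}$, and then the induction hypothesis:
$$\mathbb E\|x_v-\theta\|^{-2}\le\mathbb E\,\mathcal I(\pi_{S_v})\le K_v.$$
Since $\omega$ is concave and nondecreasing, the increment in Step 1 is at most $\omega(K_v)$. The induction hypothesis for $S'$ completes the proof. ∎

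## C Proof of Theorem 2 and Corollary 2

Let $\phi(K)=K+w(K)$, and let $\phi^k$ denote its $k$-th iterate. A round of length $\tau$ maps precision $J$ to
$$G_\tau(J)=J+p\big(\phi^\tau(J)-J\big)=J+p\sum_{k<\tau}w(\phi^k(J)),$$
which is increasing in $J$. The function $\psi$ is increasing and convex, with $\psi(0)=0$.

**Lemma 4.** *If $G_\tau(J)=e^yJ$, then*
$$C\psi(y)\le\tau-\frac\nu p(e^y-1)J\le\big(C+\tfrac12\big)\psi(y).$$

*Proof.* One local step maps $K$ to $(1+t)K$, where $t=1/(C+\nu K)\le1/C$. Thus $1-\nu(\phi(K)-K)=Ct$. From $t/(1+t/2)\le\ln(1+t)\le t$ we get
$$C\ln(1+t)\le Ct\le\big(C+\tfrac12\big)\ln(1+t).$$
Sum over the $\tau$ steps, and use $\phi^\tau(J)/J=1+(e^y-1)/p=e^{\psi(y)}$. ∎

**Part (a).** Take $J=\rho^{i-1}/\Delta$ and $\tau=\tau_i$ in Lemma 4. If $y<\ln\rho$, the upper inequality contradicts (7). Hence $G_{\tau_i}(\rho^{i-1}/\Delta)\ge\rho^i/\Delta$. By monotonicity, the final precision is at least $\rho^R/\Delta=1/\epsilon$. Theorem 1(a) bounds the error, and summing (7) bounds $T$.

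**Part (b).** Use the prior and oracle of Appendix A, and define $G_\tau$ with the parameters $(\gamma C,\gamma\nu)$. Let $\mathcal F_i$ be generated by the seed and the first $i$ rounds. Let $I_i$ be the normalized Fisher information of the posterior given $\mathcal F_i$.

We have $I_0\le1/(\gamma\Delta)$. Lemma 1 at $x^{(0)}$ gives $I_i\ge\kappa/\Delta$, so all expectations below are defined in $(-\infty,\infty]$.

Given $\mathcal F_{i-1}$, the period $\tau_i$ is fixed and the posterior is regular. Apply Lemma 3 to round $i$, with this posterior as the prior:
$$\mathbb E[I_i\mid\mathcal F_{i-1}]\le G_{\tau_i}(I_{i-1})=:e^{y_i}I_{i-1},\qquad y_i\ge0.$$
Iterating, with Jensen's inequality for the logarithm, gives
$$\mathbb EI_R\le I_0+\sum_i\mathbb E\big[(e^{y_i}-1)I_{i-1}\big],\qquad \mathbb E\ln I_R\le\ln I_0+\sum_i\mathbb Ey_i. \tag{10}$$

By (8), Lemma 1 and Jensen's inequality, the expected error given $\mathcal F_R$ is at least $1/I_R$. So $\mathbb E[1/I_R]\le\epsilon$, which implies $\mathbb EI_R\ge1/\epsilon$ and $\mathbb E\ln I_R\ge\ln(1/\epsilon)$. Lemma 4, (10) and the convexity of $\psi$ now give
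$$\begin{aligned}\mathbb ET&\ge\frac{\gamma\nu}p\sum_i\mathbb E\big[(e^{y_i}-1)I_{i-1}\big]+\gamma C\sum_i\mathbb E\psi(y_i)\\&\ge\frac{\gamma\nu}p\Big(\frac1\epsilon-\frac1{\gamma\Delta}\Big)+\gamma CR\,\psi\Big(\frac1R\ln\frac{\gamma\Delta}\epsilon\Big).\end{aligned}$$
This holds on average over $\theta$, and hence for some $\theta$. ∎

**Proof of Corollary 2.** Put $y=\Lambda/(2R)$. Since $\ln(\gamma_d\Delta/\epsilon)\ge\Lambda/2$, Theorem 2(b) gives $\gamma_dCR\psi(y)\le AC\Lambda/p$. Equivalently, $p\psi(y)/y\le M/2$.

At $y_0=2\ln M$ we have $e^{y_0}-1\le p$, so
$$\frac{p\psi(y_0)}{y_0}\ge\frac{e^{y_0}-1}{2y_0}>\frac{e^{y_0/2}}2=\frac M2 .$$
The ratio $\psi(y)/y$ is nondecreasing by convexity. Thus $y<y_0$, which is the claim. ∎

## D Proof of the propositions

### D.1 Proof of Proposition 1

By (8), $\mu I\preceq H\preceq LI$. Put $r=\sqrt{2\mu\Delta}$ and $\nu'=\nu/\Delta$. Change variables by $x\mapsto H(x-x^{(0)})/r$, and divide the replies by $r$.

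In the new variables, $\theta$ ranges over the unit ball and the error is $\Delta\|x-\theta\|^2$. The mean reply is $m_r(x-\theta)$, where
$$m_r(y)=\nabla F_0(rH^{-1}y)/r,$$
and the variance bound is $C\|m_r\|^2+\nu'$. We have $m_r(0)=0$, and $Dm_r\to I$ uniformly on bounded sets as $r\to0$. Globally, $m_r$ is $\kappa$-Lipschitz and $\|m_r(y)\|\ge\|y\|/\kappa$.

*Lower bound.* Fix $\delta>0$, and use Lemma 3 with $\nu'$ in place of $\sigma^2$. Outside a large fixed ball, the left side of (9) is at most $\kappa^4/(\gamma_dC\|y\|^2)\le\delta$. Inside that ball, $\|Dm_r\|\le1+o(1)$ and $\|m_r(y)\|\ge(1-o(1))\|y\|$ uniformly. So for small $r$, (9) holds with
$$\omega(t)=\frac{(1+\delta)\,t}{\gamma_d(C+\nu't)}+\delta .$$
Conclude as in Appendix A with $K_0=1/\gamma_d$, and let $\delta\to0$.

*Upper bound.* Run (4) with the weights for $(1,C,\nu')$ and the estimates $x_u-\tilde g_u$. Project each query onto the unit ball, which does not increase its distance to $\theta$.

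Each $x_u-\tilde g_u-\theta$ is then the sum of a uniformly $o(1)$ term and a martingale difference. The latter has second moment at most $C\,\mathbb E\|x_u-\theta\|^2+\nu'+o(1)$. Since $P$ is fixed, the induction of Theorem 1(a) holds up to an additive $o(1)$. ∎

### D.2 Proof of Proposition 2

Scale so that $x^{(0)}=0$ and $\Delta=1$. A query at $x_u$ gives an unbiased estimate $z_u=x_u-\tilde g_u/2$ of $\theta$, with variance at most $C\|x_u-\theta\|^2$.

Place $n=\lfloor N/2\rfloor$ queries at $0$. Let $\hat\theta$ be the mean of their estimates, projected onto the unit ball. Then $\mathbb E\|\hat\theta-\theta\|^2\le\delta^2:=C/n$.

At the same time, place $\Theta(n)$ queries on a regular grid in $[-2,2]^d$. Output the weighted mean of their estimates, with weights
$$a_u=\big(\|x_u-\hat\theta\|^2+\delta^2\big)^{-1}.$$
The grid replies are independent of $\hat\theta$. The mean squared error given $\hat\theta$ is therefore at most
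$$\frac{C\sum_ua_u^2\|x_u-\theta\|^2}{(\sum_ua_u)^2}\le\frac{2C\,(1+\|\hat\theta-\theta\|^2/\delta^2)}{\sum_ua_u}.$$

Consider the dyadic shells around $\hat\theta$ with radii $t$ between a large constant times $n^{-1/2}$ and $1$. Each contains $\Omega(nt^d)$ grid points of weight $\Omega(t^{-2})$. For $d\le2$, each of these $\Omega(\log n)$ shells contributes $\Omega(n)$. So $\sum_ua_u=\Omega(n\log n)$ uniformly in $\hat\theta$, and taking expectations proves the error bound.

For this pattern, $\mathcal E_P(\gamma,\gamma C,0)=\Theta(1/N)$ for every fixed $\gamma>0$, which proves the last claim. ∎

### D.3 Proof of Proposition 3

Consider one round, with step sizes $\eta_t/\mu$ for $t=0,1,\dots$. Put
$$B_t=\prod_{k<t}(1-\eta_k)^2,\qquad M_t=\prod_{k<t}\big((1-\eta_k)^2+C\eta_k^2\big).$$
Relative to the error at the start of the round, each machine has squared bias $B_t$ and mean squared error $M_t$. The machines are conditionally independent, so their average has relative error $r_t=((p-1)B_t+M_t)/p$.

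Define $p_t=1+(p-1)B_t/M_t$ and $h_t=|\eta_t/(1-\eta_t)|\in[0,\infty]$. Direct substitution gives
$$\frac{r_{t+1}}{r_t}=(1-\eta_t)^2+\frac{C\eta_t^2}{p_t},\qquad p_{t+1}-1=\frac{p_t-1}{1+Ch_t^2},\qquad p_0=p. \tag{11}$$
Let $\Gamma_t=\ln(r_t/r_{t+1})$. Minimizing over $\eta_t$ in (11) gives $\Gamma_t\le\ln(1+p_t/C)\le p_t/C$. Dropping the noise term gives $\Gamma_t\le2\ln(1+h_t)\le2h_t$.

Set $\lambda=p/(2A)\ge2$. We bound the total excess of $\Gamma_t$ over $\lambda/C$ within the round, according to the type of step.

1. Steps with $p_t\le\lambda$ have no excess.
2. A step with $p_t>\lambda$ and $Ch_t^2>1$ has excess at most $(p_t-1)/C$, and it at least halves $p_t-1$. These steps contribute at most $2p/C$.
3. A step with $p_t>\lambda$ and $Ch_t^2\le1$ satisfies $2h_t\le\lambda/C+Ch_t^2/\lambda$. Its excess is at most
$$\frac1\lambda\log_2(1+Ch_t^2)=\frac1\lambda\log_2\frac{p_t-1}{p_{t+1}-1}.$$
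After such a step, $p_{t+1}-1\ge(\lambda-1)/2\ge\lambda/4$. Since $p_t$ is nonincreasing, these steps contribute at most $\lambda^{-1}\log_2(4p/\lambda)$.

The expected error is $\Delta$ times the product of the factors of all rounds. Therefore
$$\Lambda\le\frac{\lambda T}C+R\Big(\frac{2p}C+\frac{2A\log_2(8A)}p\Big).$$
The first term is at most $\Lambda/2$. The resulting bound on $\Lambda/R$, together with $T\le AC\Lambda/p$, gives the stated bound on $T/R$.

For the converse, take $\eta_t=\eta=p/(4C)\le1/4$, so that $h_t\le p/(3C)$. Every step in a round has $t\le C/p^2$, so (11) gives $p_t\ge1+(p-1)e^{-1/9}\ge p/2$. Hence
$$r_{t+1}/r_t\le(1-\eta)^2+\eta/2\le1-\eta,$$
and $\lceil\Lambda/\eta\rceil$ iterations suffice. ∎
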